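\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bV}{\mathbf V}
\newcommand{\M}{\mathrm M}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\tnr}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of a posteriori error bounds for the Morley discretisation\\ of a von K\'arm\'an control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chowdhury, Dond, Nataraj and Shylaja proved the reliability of a residual error estimator for the Morley discretisation of a box-constrained control problem for von K\'arm\'an plates. This article gives a short, self-contained proof of their theorem. The exact solution is assumed to be regular and to satisfy the second-order sufficient condition, and the discrete state is assumed to be close to the exact state in the energy norm. The proof combines a bound for the residuals with one mesh-free stability estimate for the optimality system. Efficiency, up to oscillations of the data and of the exact adjoint variable, follows from the same identities.
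\end{abstract}

\noindent{\bf Keywords:} von K\'arm\'an equations, optimal control, Morley FEM, {\it a posteriori} error estimates, second-order sufficient condition

\section{Introduction}

\subsection*{Problem formulation}

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain and $\omega\subset\Omega$ a polygonal subdomain. Fix $f\in L^2(\Omega)$, $\Psi_d=(\psi_{d,1},\psi_{d,2})\in L^2(\Omega)^2$, $\alpha>0$ and real numbers $u_a\le u_b$. The state $\Psi=(\psi_1,\psi_2)\in H^2_0(\Omega)^2$ of a clamped plate is steered towards $\Psi_d$ by a load $u$ from $U_{ad}:=\{u\in L^2(\omega): u_a\le u\le u_b\text{ a.e.}\}$:
\begin{subequations}\label{problem}
\begin{align}
&\min_{u\in U_{ad}}\ \tfrac12\|\Psi-\Psi_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\omega)}^2\quad\text{subject to}\\
&\Delta^2\psi_1=[\psi_1,\psi_2]+f+u,\qquad \Delta^2\psi_2=-\tfrac12[\psi_1,\psi_1]\quad\text{in }\Omega.
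\end{align}
\end{subequations}
Here $[\xi,\zeta]:=\operatorname{cof}(D^2\xi):D^2\zeta$, and functions on $\omega$ are extended by zero.

\subsection*{Motivation}

Optimality conditions and conforming approximations for \eqref{problem} are studied in \cite{MNR}. Chowdhury, Dond, Nataraj and Shylaja \cite{CDNS} use Morley elements for the state and adjoint variables and piecewise constants for the control. Their main result, \cite[Theorem 4.1]{CDNS}, bounds the total error by a computable estimator $\eta$.

Their proof chains three reliability theorems, one for each variable, through four auxiliary boundary value problems. The same pattern is used for second-order semilinear equations in \cite{AFOQ}. It relies on the local control-to-state map, on a strong monotonicity lemma for the reduced gradient taken from \cite{CMR}, and on uniform bounds for the inverses of a family of operators on the nonconforming space. The adjoint equation needs a long additional computation, because the discrete trilinear form is not symmetric in its last two arguments. A companion operator with two orthogonality properties is used to recover that symmetry. This difficulty is also noted in the recent article \cite{DGNS}, which analyses a modified Morley scheme for the state equations.

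\subsection*{Contributions}

This article proves the same bound for the same estimator without any of these tools. As in \cite{CDNS}, the exact solution is regular and satisfies the second-order sufficient condition. The discrete state must be close to the exact state, but no separate smallness of the mesh-size or of the other two errors is required. The proof has two ingredients.
\begin{itemize}
\item The lower-order term of the adjoint residual is bounded, as it stands, by a term of $\eta$. An inverse estimate shows that this term also dominates the brackets in the adjoint volume estimator. The missing symmetry is therefore never needed (Lemma~\ref{lem.res}).
\item The state, adjoint and control errors are bounded together by one stability estimate for the linearised optimality system. It involves no mesh and is derived directly from the second-order condition (Lemma~\ref{lem.stab}).
\end{itemize}
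For bounded state error, the same identities give the efficiency bound \cite[Theorem 5.1]{CDNS} without its two interpolation terms.

Several ideas are borrowed. The estimator is that of \cite{CDNS}, where the orthogonality used in Lemma~\ref{lem.res} also occurs. The treatment of the state residual and the comparison with a nearby conforming function follow \cite{CMN}. Lemma~\ref{lem.stab} is an instance of the known principle that second-order sufficiency implies strong metric subregularity of the optimality system \cite{CDK,OV}. Its proof extracts a critical direction from a normalised sequence, as is customary for second-order conditions; see \cite{CMR} and \cite[Theorem 2.13]{MNR}. For linear state equations, an {\it a posteriori} analysis based on the optimality system as a whole is given in \cite{GKVW}.

\subsection*{Organisation}

Section~\ref{sec.form} states the optimality systems, the hypotheses and three standard facts on Morley functions. Reliability is proved in Section~\ref{sec.rel} and efficiency in Section~\ref{sec.eff}. The Appendix recalls the proofs of the standard facts and discusses boundary edges.

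\subsection*{Notations}

The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the $L^\infty(\Omega)$ norm. The components of a pair $\Phi$, $Z$, $W$ are $\varphi_i$, $z_i$, $w_i$, and so on. Operators act on pairs componentwise, and products of spaces carry the Euclidean product norm. Derivatives and brackets are taken triangle by triangle, and $\|v\|_\NC:=\|D^2v\|$. The notation $a\lesssim b$ stands for $a\le Cb$, where $C$ depends only on the data, the exact solution and the shape regularity of the mesh.

\section{Weak and Finite Element Formulations}\label{sec.form}

\subsection{Weak formulation}

Let $V:=H^2_0(\Omega)$ and $\bV:=V\times V$, equipped with $\|\cdot\|_\NC$. The norms of $\bV'$ and $\bV'\times\bV'$ are denoted by $\|\cdot\|_*$. For piecewise $H^2$ pairs, define
\[
A(Z,\Phi):=(D^2Z,D^2\Phi),\qquad
B(\Xi,Z,\Phi):=-\tfrac12\big([\xi_1,z_2]+[\xi_2,z_1],\varphi_1\big)+\tfrac12\big([\xi_1,z_1],\varphi_2\big).
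\]
The form $B$ is symmetric in its first two arguments. Throughout, $(\bar\Psi,\bar\Theta,\bar u)\in\bV\times\bV\times U_{ad}$ is a fixed solution of the optimality system of \eqref{problem},
\begin{subequations}\label{opt}
\begin{align}
A(\bar\Psi,\Phi)+B(\bar\Psi,\bar\Psi,\Phi)&=(f+\bar u,\varphi_1)&&\text{for all }\Phi\in\bV,\label{opt.a}\\
A(\Phi,\bar\Theta)+2B(\bar\Psi,\Phi,\bar\Theta)&=(\bar\Psi-\Psi_d,\Phi)&&\text{for all }\Phi\in\bV,\label{opt.b}\\
(\bar\theta_1+\alpha\bar u,u-\bar u)&\ge0&&\text{for all }u\in U_{ad}.\label{opt.c}
\end{align}
\end{subequations}
For a pair $\Theta$, let $P\Theta:=\min\{u_b,\max\{u_a,-\theta_1/\alpha\}\}$ on $\omega$. This is the $L^2(\omega)$ projection of $-\theta_1/\alpha$ onto $U_{ad}$. Hence $P$ is Lipschitz continuous in $L^2$ with constant $1/\alpha$, and $P\Theta\in U_{ad}$ is characterised by
\begin{equation}\label{proj}
(\theta_1+\alpha P\Theta,u-P\Theta)\ge0\quad\text{for all }u\in U_{ad}.
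\end{equation}
In particular, $\bar u=P\bar\Theta$. Set $\bar d:=\bar\theta_1+\alpha\bar u$ on $\omega$. The {\it critical cone} $\mathcal C_{\bar u}$ consists of all $v\in L^2(\omega)$ that vanish where $\bar d\ne0$ and satisfy
\begin{equation}\label{sign}
v\ge0\ \text{ where }\bar u=u_a,\qquad v\le0\ \text{ where }\bar u=u_b.
\end{equation}
Since $\bar u=u_a$ where $\bar d>0$ and $\bar u=u_b$ where $\bar d<0$, \eqref{sign} implies $\bar dv\ge0$ a.e. Thus $v\in\mathcal C_{\bar u}$ if and only if \eqref{sign} holds and $(\bar d,v)=0$.

With $L(Z,\Phi):=A(Z,\Phi)+2B(\bar\Psi,Z,\Phi)$, the hypotheses read as follows.
\begin{itemize}
\item[(H1)] {\it Regular solution.} The map $Z\mapsto L(Z,\cdot)$ is an isomorphism from $\bV$ onto $\bV'$. Then so is its adjoint $W\mapsto L(\cdot,W)$.
\item[(H2)] {\it Second-order sufficient condition.} If $v\in\mathcal C_{\bar u}\setminus\{0\}$ and $Z\in\bV$ solves $L(Z,\Phi)=(v,\varphi_1)$ for all $\Phi\in\bV$, then
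\[
\alpha\|v\|^2+\|Z\|^2-2B(Z,Z,\bar\Theta)>0.
\]
\end{itemize}
Both are standing assumptions in \cite{CDNS}. There, (H2) is adopted from \cite[Section 2.3]{MNR} just before Theorem 3.4, and it enters the reliability proof through Lemma 4.5.

\subsection{Discrete formulation}

Let $\T$ be a shape-regular conforming triangulation of $\Omega$ that resolves $\omega$. Write $h_\T|_T:=h_T:=\operatorname{diam}T$ and $h:=\max_T h_T$, and let $\Pi_0$ be the $L^2$ projection onto piecewise constants. An edge $E$ has length $h_E$, unit tangent $\tau_E$ and unit normal $\nu_E$. The jump across $E$ is $[\cdot]_E$; on a boundary edge it is the trace.

The Morley space $V_\M$ consists of the piecewise quadratics whose values at the vertices and whose gradients at the edge midpoints are single-valued, and are zero on $\partial\Omega$. Set $\bV_\M:=V_\M\times V_\M$, and let $U_{h,ad}$ be the set of piecewise constants in $U_{ad}$. A {\it discrete solution} is a triple $(\Psi_\M,\Theta_\M,u_h)\in\bV_\M\times\bV_\M\times U_{h,ad}$ with
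\begin{subequations}\label{dopt}
\begin{align}
R_1(\Phi)&:=A(\Psi_\M,\Phi)+B(\Psi_\M,\Psi_\M,\Phi)-(f+u_h,\varphi_1)=0&&\text{for all }\Phi\in\bV_\M,\label{dopt.a}\\
R_2(\Phi)&:=A(\Phi,\Theta_\M)+2B(\Psi_\M,\Phi,\Theta_\M)-(\Psi_\M-\Psi_d,\Phi)=0&&\text{for all }\Phi\in\bV_\M,\label{dopt.b}
\end{align}
\end{subequations}
and $(\theta_{\M,1}+\alpha u_h,u-u_h)\ge0$ for all $u\in U_{h,ad}$. The same formulas define the residuals $R_1$ and $R_2$ on all of $\bV+\bV_\M$.

\subsection{Auxiliary results}

For a Morley function or a pair of them, define
\[
\mu(v_\M)^2:=\sum_Eh_E\|[D^2v_\M]_E\tau_E\|_{L^2(E)}^2,
\]
where the sum runs over all edges. The following facts are standard \cite{CGH,Gallistl,CMN} and are also used in \cite{CDNS}. The Appendix recalls their proofs.

\begin{lem}[Morley functions]\label{lem.morley}\hfill
\begin{itemize}
\item[(a)] For $v\in V$, the Morley interpolant $I_\M v\in V_\M$ satisfies $\Pi_0D^2(v-I_\M v)=0$ and
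\[
\|h_\T^{-2}(v-I_\M v)\|+\|v-I_\M v\|_\NC\lesssim\|v\|_\NC.
\]
\item[(b)] For $v_\M\in V_\M$, it holds that $\mu(v_\M)\lesssim\min_{v\in V}\|v_\M-v\|_\NC\lesssim\mu(v_\M)$.
\item[(c)] For $w\in V+V_\M$, it holds that $\|w\|_\infty\lesssim\|w\|_\NC$.
\end{itemize}
\end{lem}

Since $|[\xi,\zeta]|\le|D^2\xi|\,|D^2\zeta|$ pointwise, part (c) gives
\begin{equation}\label{Bbound}
|B(\Xi,Z,\Phi)|\lesssim\|\Xi\|_\NC\|Z\|_\NC\|\Phi\|_\NC\quad\text{for all }\Xi,Z,\Phi\in\bV+\bV_\M.
\end{equation}

\section{Reliability Analysis}\label{sec.rel}

The theorem is stated first, and its proof follows two lemmas. With $I:=\{(1,1),(1,2),(2,1)\}$, set
\begin{align*}
\eta_{\rm vol}^2&:=\|h_\T^2(f+u_h+[\psi_{\M,1},\psi_{\M,2}])\|^2+\|h_\T^2[\psi_{\M,1},\psi_{\M,1}]\|^2,\\
\eta_{\rm res}^2&:=\|h_\T^2(\psi_{\M,1}-\psi_{d,1}-[\psi_{\M,1},\theta_{\M,2}]+[\psi_{\M,2},\theta_{\M,1}])\|^2
+\|h_\T^2(\psi_{\M,2}-\psi_{d,2}+[\psi_{\M,1},\theta_{\M,1}])\|^2,\\
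\eta_0^2&:=\sum_{(i,j)\in I}\|D^2\psi_{\M,i}\,(1-\Pi_0)\theta_{\M,j}\|^2.
\end{align*}
The estimator of \cite{CDNS} is $\eta^2:=\eta_{\rm ST}^2+\eta_{\rm AD}^2+\eta_{\rm CON}^2$, where
\[
\eta_{\rm ST}^2:=\eta_{\rm vol}^2+\mu(\Psi_\M)^2,\qquad
\eta_{\rm AD}^2:=\eta_{\rm res}^2+\eta_0^2+\mu(\Theta_\M)^2,\qquad
\eta_{\rm CON}:=\|P\Theta_\M-u_h\|.
\]

\begin{thm}[Reliability]\label{thm.rel}
Let $(\bar\Psi,\bar\Theta,\bar u)$ solve \eqref{opt} and satisfy {\rm(H1)} and {\rm(H2)}. There are $\varepsilon,C_{\rm rel}>0$, depending on $\T$ only through its shape regularity, such that every discrete solution with $\|\bar\Psi-\Psi_\M\|_\NC\le\varepsilon$ satisfies
\begin{equation}\label{rel}
e^2:=\|\bar\Psi-\Psi_\M\|_\NC^2+\|\bar\Theta-\Theta_\M\|_\NC^2+\|\bar u-u_h\|^2\le C_{\rm rel}^2\,\eta^2.
\end{equation}
In particular, along any family of discrete solutions with $\|\bar\Psi-\Psi_\M\|_\NC\to0$ as $h\to0$, the bound \eqref{rel} holds for all sufficiently small $h$.
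\end{thm}

\begin{rem}
This contains \cite[Theorem 4.1]{CDNS}. There the discrete solutions belong to a family that is assumed to converge \cite[Theorem 3.4]{CDNS}, and $h$ is taken so small that both the state and the adjoint error lie below a threshold \cite[(4.6)]{CDNS}. Some such condition is needed to say which solution of \eqref{opt} is being approximated. Under these assumptions it does not matter whether $\eta$ includes the boundary edges; see Lemma~\ref{lem.bdry}. The existence of discrete solutions is a separate question and is not treated here.
\end{rem}

\subsection{Residuals of the state and adjoint equations}

\begin{lem}[Residual bound]\label{lem.res}
Every discrete solution satisfies $\|R_1\|_*+\|R_2\|_*\lesssim\eta$.
\end{lem}

\begin{proof}
Set $G_1:=(f+u_h+[\psi_{\M,1},\psi_{\M,2}],\,-\frac12[\psi_{\M,1},\psi_{\M,1}])$ and $G_2:=\Psi_\M-\Psi_d$. Consider any $\chi\in\bV+\bV_\M$ with $\Pi_0D^2\chi=0$. Morley functions have piecewise constant Hessians. Hence $A(\Psi_\M,\chi)=A(\chi,\Theta_\M)=0$, and each bracket $[\psi_{\M,i},\chi_k]$ has mean zero on every triangle. Therefore
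\[
R_1(\chi)=-(G_1,\chi),\qquad R_2(\chi)=-(G_2,\chi)+2B(\Psi_\M,\chi,(1-\Pi_0)\Theta_\M).
\]
The last term is a signed sum of three integrals $([\psi_{\M,i},\chi_k],(1-\Pi_0)\theta_{\M,j})$, one for each $(i,j)\in I$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{key}
|R_k(\chi)+(G_k,\chi)|\lesssim\eta_0\|\chi\|_\NC\quad\text{for }k=1,2.
\end{equation}
On a triangle $T$, the matrix $D^2\psi_{\M,i}$ is constant. An inverse estimate for the polynomial $(1-\Pi_0)\theta_{\M,j}$ thus shows
\[
h_T^2\|[\psi_{\M,i},\theta_{\M,j}]\|_{L^2(T)}\le|D^2\psi_{\M,i}|\,h_T^2\|D^2\theta_{\M,j}\|_{L^2(T)}\lesssim\|D^2\psi_{\M,i}\,(1-\Pi_0)\theta_{\M,j}\|_{L^2(T)}.
\]
The brackets in $\eta_{\rm res}$ are exactly those with $(i,j)\in I$. Consequently,
\begin{equation}\label{volume}
\|h_\T^2G_1\|\le\eta_{\rm vol}\le2\|h_\T^2G_1\|,\qquad\big|\,\|h_\T^2G_2\|-\eta_{\rm res}\big|\lesssim\eta_0.
\end{equation}
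Given $\Phi\in\bV$, choose $\chi:=\Phi-I_\M\Phi$. Then \eqref{dopt}, Lemma~\ref{lem.morley}(a), \eqref{key} and \eqref{volume} yield
\[
|R_k(\Phi)|=|R_k(\chi)|\lesssim\|h_\T^2G_k\|\,\|h_\T^{-2}\chi\|+\eta_0\|\chi\|_\NC\lesssim\eta\|\Phi\|_\NC.\qedhere
\]
\end{proof}

\subsection{Stability of the optimality system}

For $X=(Z,W,v)\in(\bV+\bV_\M)^2\times L^2(\omega)$, set $\tnr X^2:=\|Z\|_\NC^2+\|W\|_\NC^2+\|v\|^2$. The linearisation of \eqref{opt.a}--\eqref{opt.b} is the linear map $X\mapsto\K X=(\K_1X,\K_2X)\in\bV'\times\bV'$ given by
\[
(\K_1X)(\Phi):=L(Z,\Phi)-(v,\varphi_1),\qquad
(\K_2X)(\Phi):=L(\Phi,W)+2B(Z,\Phi,\bar\Theta)-(Z,\Phi).
\]
By \eqref{Bbound} and Lemma~\ref{lem.morley}(c), $\|\K X\|_*\lesssim\tnr X$. The next lemma gives a converse for conforming triples that respect the projection formula.

\begin{lem}[Stability]\label{lem.stab}
Assume {\rm(H1)} and {\rm(H2)}. There is $\rho>0$ such that $\tnr X\lesssim\|\K X\|_*$ for all $X=(Z,W,v)$ with $Z,W\in\bV$, $\|Z\|_\NC\le\rho$ and $v=P(\bar\Theta+W)-\bar u$.
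\end{lem}

\begin{proof}
Hypothesis (H1) and the Lipschitz continuity of $P$ give
\begin{equation}\label{chain}
\|Z\|_\NC\lesssim\|v\|+\|\K X\|_*,\qquad\|v\|\lesssim\|W\|_\NC\lesssim\|Z\|_\NC+\|\K X\|_*.
\end{equation}
So it suffices to prove $\|v\|\lesssim\|\K X\|_*$. Inequality \eqref{opt.c} with $u=\bar u+v$, and \eqref{proj} with $\Theta=\bar\Theta+W$ and $u=\bar u$, show
\begin{equation}\label{vi}
0\le(\bar d,v)\le-\alpha\|v\|^2-(w_1,v).
\end{equation}

Suppose the claim fails for every $\rho$. Then there are triples $X_n=(Z_n,W_n,v_n)$ of the stated form with $\|Z_n\|_\NC\le1/n$ and $t_n:=\|v_n\|>n\|\K X_n\|_*$. By \eqref{chain}, $t_n\lesssim(1+t_n)/n$, so $t_n\to0$. Again by \eqref{chain}, the sequence $X_n/t_n$ is bounded. Pass to a subsequence that converges weakly in $\bV\times\bV\times L^2(\omega)$, and now let $X=(Z,W,v)$ denote its limit. Then $\K X=0$ and $\|v\|\le1$. Moreover, $v$ satisfies \eqref{sign}, since every $v_n/t_n$ does and \eqref{sign} defines a closed convex set.

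By Rellich's theorem, $w_{n,1}/t_n\to w_1$ strongly in $L^2(\Omega)$. Dividing \eqref{vi} for $X_n$ by $t_n^2$ gives
\[
0\le\frac1{t_n}\Big(\bar d,\frac{v_n}{t_n}\Big)\le-\alpha-\Big(\frac{w_{n,1}}{t_n},\frac{v_n}{t_n}\Big)\longrightarrow-\alpha-(w_1,v).
\]
Thus $(w_1,v)\le-\alpha$ and, as $t_n\to0$, also $(\bar d,v)=0$. Hence $v\in\mathcal C_{\bar u}\setminus\{0\}$. Since $\K_1X=0$, (H2) applies to $v$ and $Z$. But the identity $(\K_1X)(W)=(\K_2X)(Z)$ reads $\|Z\|^2-2B(Z,Z,\bar\Theta)=(w_1,v)$, and so
\[
\alpha\|v\|^2+\|Z\|^2-2B(Z,Z,\bar\Theta)=\alpha\|v\|^2+(w_1,v)\le\alpha-\alpha=0.
\]
This contradicts (H2).
\end{proof}

\subsection{Proof of reliability}

\begin{proof}[Proof of Theorem \ref{thm.rel}]
Let $X=(Z,W,v):=(\Psi_\M-\bar\Psi,\Theta_\M-\bar\Theta,u_h-\bar u)$, so that $e=\tnr X$. Subtracting \eqref{opt.a}--\eqref{opt.b} from the definitions of the residuals gives, for $\Phi\in\bV$,
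\begin{equation}\label{erroreq}
R_1(\Phi)=(\K_1X)(\Phi)+B(Z,Z,\Phi),\qquad R_2(\Phi)=(\K_2X)(\Phi)+2B(Z,\Phi,W).
\end{equation}
Since $\|Z\|_\NC\le\varepsilon$, Lemma~\ref{lem.res} and \eqref{Bbound} imply $\|\K X\|_*\lesssim\eta+\varepsilon e$.

Let $Q$ be the $A$-orthogonal projection of $\bV+\bV_\M$ onto $\bV$, and set $X^c:=(QZ,\,QW,\,P(\bar\Theta+QW)-\bar u)$. As $Q$ fixes $\bar\Psi$ and $\bar\Theta$,
\[
X-X^c=\big((1-Q)\Psi_\M,\ (1-Q)\Theta_\M,\ (u_h-P\Theta_\M)+(P\Theta_\M-PQ\Theta_\M)\big).
\]
Lemma~\ref{lem.morley}(b)--(c), the definition of $\eta_{\rm CON}$ and the Lipschitz continuity of $P$ show $\tnr{X-X^c}\lesssim\eta$. Also $\|QZ\|_\NC\le\|Z\|_\NC\le\varepsilon$. For $\varepsilon\le\rho$, Lemma~\ref{lem.stab} therefore applies to $X^c$, and
\[
e\lesssim\eta+\tnr{X^c}\lesssim\eta+\|\K X^c\|_*\lesssim\eta+\|\K X\|_*\lesssim\eta+\varepsilon e.
\]
The hidden constant does not depend on $\varepsilon$. For small $\varepsilon$ the last term is absorbed, which proves \eqref{rel}.
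\end{proof}

\begin{rem}
The constants $\varepsilon$ and $C_{\rm rel}$ come from a compactness argument and are not explicit. The discrete variational inequality was not used, so the theorem holds for any $u_h\in L^2(\omega)$ for which \eqref{dopt} is satisfied.
\end{rem}

\section{Efficiency}\label{sec.eff}

Let $\operatorname{osc}:=\|h_\T^2(1-\Pi_0)f\|+\|h_\T^2(1-\Pi_0)\Psi_d\|$. Hypotheses (H1) and (H2) are not needed in this section.

\begin{thm}[Efficiency]\label{thm.eff}
Let $(\bar\Psi,\bar\Theta,\bar u)$ solve \eqref{opt}. Every discrete solution with $\|\bar\Psi-\Psi_\M\|_\NC\le1$ satisfies
\[
\eta\lesssim e+\operatorname{osc}+\|(1-\Pi_0)\bar\Theta\|_\infty.
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem.morley}(b)--(c) and $\bar u=P\bar\Theta$ give $\mu(\Psi_\M)+\mu(\Theta_\M)+\eta_{\rm CON}\lesssim e$. Since $\|\Psi_\M\|_\NC\lesssim1$, Lemma~\ref{lem.morley}(c) also gives
\[
\eta_0\lesssim\|(1-\Pi_0)\Theta_\M\|_\infty\le2\|\Theta_\M-\bar\Theta\|_\infty+\|(1-\Pi_0)\bar\Theta\|_\infty\lesssim e+\|(1-\Pi_0)\bar\Theta\|_\infty.
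\]
The volume terms are treated with bubble functions \cite{Verfurth}. For $k=1,2$, let $p_k$ be the piecewise polynomial obtained from $G_k$ by replacing $f$ and $\Psi_d$ with $\Pi_0f$ and $\Pi_0\Psi_d$. Set $\chi:=h_\T^4b^2p_k$, where $b|_T$ is the product of the barycentric coordinates of $T$. Then $\chi|_T\in H^2_0(T)^2$, so $\chi\in\bV$ and $\Pi_0D^2\chi=0$. Scaling shows
\[
\|h_\T^2p_k\|^2\lesssim(p_k,\chi),\qquad\|\chi\|_\NC+\|h_\T^{-2}\chi\|\lesssim\|h_\T^2p_k\|.
\]
By \eqref{erroreq} and \eqref{Bbound}, $\|R_k\|_*\lesssim e$. Hence \eqref{key} yields
\[
\|h_\T^2p_k\|^2\lesssim(G_k,\chi)+(p_k-G_k,\chi)\lesssim(e+\eta_0+\operatorname{osc})\,\|h_\T^2p_k\|.
\]
Thus $\|h_\T^2G_k\|\lesssim e+\eta_0+\operatorname{osc}$, and \eqref{volume} transfers this bound to $\eta_{\rm vol}$ and $\eta_{\rm res}$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Standard facts on Morley functions}

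The arguments below are the usual ones; compare \cite{Gallistl}.

\begin{proof}[Proof of Lemma \ref{lem.morley}]
(a) By definition, $I_\M v$ has the same vertex values as $v$ and the same edge means of the normal derivative. Hence $\nabla(v-I_\M v)$ has mean zero on each edge of a triangle $T$, and the divergence theorem gives $D^2I_\M v=\Pi_0D^2v$. In particular, $\|v-I_\M v\|_\NC\le\|v\|_\NC$. As $v-I_\M v$ vanishes at the vertices, the error estimate for linear interpolation gives $\|v-I_\M v\|_{L^2(T)}\lesssim h_T^2\|D^2(v-I_\M v)\|_{L^2(T)}$.

(b) Let $j_E:=h_E|[D^2v_\M]_E\tau_E|$, so that $\mu(v_\M)^2=\sum_Ej_E^2$. The jump $[\nabla v_\M]_E$ is affine along $E$ and vanishes at the midpoint. It therefore has mean zero, and its modulus at the endpoints is $j_E/2$. For $v\in V$ it equals $[\nabla(v_\M-v)]_E$, so the trace and Poincar\'e inequalities give
\[
j_E^2=12h_E^{-1}\|[\nabla v_\M]_E\|_{L^2(E)}^2\lesssim\sum_{T\supset E}\|D^2(v_\M-v)\|_{L^2(T)}^2.
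\]
Summation over $E$ proves the first inequality.

For the second, let $Jv_\M\in V$ be the Hsieh--Clough--Tocher function \cite[Section 6.1]{Ciarlet} with the vertex values and midpoint normal derivatives of $v_\M$. Its gradient at an interior vertex is copied from $v_\M$ on one adjacent triangle, and at a boundary vertex it is zero. On $T$, the difference $v_\M-Jv_\M$ is a Hsieh--Clough--Tocher function whose only nonzero degrees of freedom are the gradients at the vertices $z$. Passing from triangle to triangle around $z$ bounds these by $\sum_{E\ni z}j_E$. Scaling gives
\begin{equation}\label{hct}
\|D^2(v_\M-Jv_\M)\|_{L^2(T)}+h_T^{-1}\|v_\M-Jv_\M\|_{L^\infty(T)}\lesssim\sum_{E\cap T\ne\emptyset}j_E,
\end{equation}
and hence $\|v_\M-Jv_\M\|_\NC\lesssim\mu(v_\M)$.

(c) Write $w=v+v_\M=(v+Jv_\M)+(v_\M-Jv_\M)$. The embedding $V\hookrightarrow L^\infty(\Omega)$ and \eqref{hct} give $\|w\|_\infty\lesssim\|w\|_\NC+\mu(v_\M)$. Finally, $\mu(v_\M)\lesssim\|w\|_\NC$ by (b).
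\end{proof}

\subsection{Boundary edges}

The edge sums in \cite{CDNS} run over a set $\mathcal E(\Omega)$. It has been read above as the set of all edges, which is the usual convention for Lemma~\ref{lem.morley}(b). The next lemma is not used elsewhere. It shows that Theorem~\ref{thm.rel} also covers the reading with interior edges only, provided $h$ is small and the adjoint error is bounded, as assumed in \cite[(4.6)]{CDNS}.

\begin{lem}\label{lem.bdry}
Let $\eta_\circ$ be $\eta$ with the boundary edges omitted. If $h$ is smaller than the shortest side of $\Omega$, then every discrete solution with $\|\bar\Theta-\Theta_\M\|_\NC\le1$ satisfies $\eta\lesssim\eta_\circ$.
\end{lem}

\begin{proof}
Let $v_\M\in V_\M$. A boundary edge $E\subset T$ shares a vertex $z$ with a collinear boundary edge $E'\subset T'$. Let $H$ and $H'$ be the Hessians of $v_\M$ on $T$ and $T'$, and let the unit tangent $\tau$ point from $E$ to $E'$. Since $\nabla v_\M$ vanishes at the midpoints of both edges,
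\[
(h_E+h_{E'})H\tau=2(\nabla v_\M|_T-\nabla v_\M|_{T'})(z)+h_{E'}(H-H')\tau.
\]
Passing from $T$ to $T'$ around $z$ bounds the right-hand side by a multiple of $\sum_Fh_F|[D^2v_\M]_F|$, summed over the interior edges $F\ni z$. For the components of $\Psi_\M$ and $\Theta_\M$, the tangential parts of these jumps are contained in $\eta_\circ$. By symmetry of the Hessian, it remains to bound $h_F|[\partial_{\nu\nu}v_\M]_F|$.

Let $\varphi_F$ be the Morley basis function with normal derivative one at the midpoint of $F$. Its support is $\omega_F=T_+\cup T_-$, and
\[
\int_{T_\pm}D^2\varphi_F\,dx=\pm h_F\,\nu_F\otimes\nu_F,\qquad h_F^{-2}\|\varphi_F\|+\|\varphi_F\|_\NC\lesssim1.
\]
Testing \eqref{dopt} with $(\varphi_F,0)$ and $(0,\varphi_F)$ gives
\[
h_F|[\partial_{\nu\nu}\Psi_\M]_F|+h_F|[\partial_{\nu\nu}\Theta_\M]_F|\lesssim\sum_{k=1}^2\|h_\T^2G_k\|_{L^2(\omega_F)}+\sum_{(i,j)\in I}|([\psi_{\M,i},\varphi_F],\theta_{\M,j})|.
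\]
Let $c$ be the value of $\theta_{\M,j}$ at an endpoint of $F$. Lemma~\ref{lem.morley}(c) gives $|c|\lesssim1$, and an inverse estimate gives $\|\theta_{\M,j}-c\|_{L^2(T_\pm)}\lesssim\|(1-\Pi_0)\theta_{\M,j}\|_{L^2(T_\pm)}$. Since $([\psi_{\M,i},\varphi_F],c)=c\,h_F[\partial_{\tau\tau}\psi_{\M,i}]_F$, it follows that
\[
|([\psi_{\M,i},\varphi_F],\theta_{\M,j})|\lesssim h_F|[D^2\psi_{\M,i}]_F\tau_F|+\|D^2\psi_{\M,i}\,(1-\Pi_0)\theta_{\M,j}\|_{L^2(\omega_F)}.
\]
Squaring, summing over the interior edges and using \eqref{volume} completes the proof.
\end{proof}

\end{document}
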